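# The existence of a polygraphic interpretation is $\Sigma^1_2$-complete

Claude

*Autonomous unpublished manuscript*

**Abstract –** Polygraphic interpretations prove termination of rewriting systems on circuits by means of currents and of heats taken in a well-founded commutative monoid. We ask which polygraphs have one. For the polygraphic program of a finite, one-sorted, left-linear constructor system, we first consider interpretations with descending currents only, in which duplication copies currents, permutation swaps them and heats are totally ordered. Such an interpretation exists exactly when the term rewriting system terminates. We then prove that, without these restrictions, the existence of an interpretation is $\Sigma^1_2$-complete, already among terminating programs. This persists if one only allows descending currents and multiset heats, and also if one allows successive removal of rules. The least heights of the heat monoids that finite programs require have supremum $\delta^1_2$. In particular, some finite program has an interpretation but no hyperarithmetical one.

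## 1 Introduction

A term rewriting system (TRS) terminates if and only if it is compatible with a well-founded monotone algebra [16]. For finite systems, the existence of such an algebra is therefore exactly as hard as termination, that is $\Pi^0_2$-complete [7]. For Burroni's polygraphs [5], which rewrite circuits, the corresponding tool is Guiraud's *polygraphic interpretation* [9]: currents flow along the wires, each gate produces heat, and each rule must lower the total heat. It has been applied to implicit complexity [4], recast in terms of derivations [11], and is still in use [1, 6].

In [10], Guiraud translates a functional program into a small polygraph, its *polygraphic program*, in which only constructors can be copied, erased or permuted. He proves that termination of this polygraph implies termination of the TRS when the rules are weakly orthogonal, and shows that this fails in general. The obstacle is visible on the following variant of Toyama's example [15]:
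$$C\to a,\qquad C\to b,\qquad G(x)\to F(x,x),\qquad F(a,b)\to G(C).$$
The TRS loops on $G(C)$. Its polygraphic program terminates, since $C$ must choose between $a$ and $b$ before it is copied. The same paper observes that small translations leave room for interpretations in which a duplication *splits* the current it receives instead of copying it.

This raises the question of what an interpretation of a polygraphic program certifies. It could be the termination of the program, that of the TRS, or something else. We show that the answer depends on the freedom left to the interpretation.

If there are no ascending currents, duplication copies, permutation swaps and heats are totally ordered, then an interpretation exists exactly when the TRS terminates. No orthogonality is needed. In particular, the method is complete for the functional programs of [10].

If duplication may split currents, the problem rises to the second level of the analytical hierarchy. For every $\Sigma^1_2$ statement, we build a finite terminating program that has an interpretation exactly when the statement is true. When it is false, no interpretation can remove even one rule. When it is true, the heats may have to range far beyond the recursive ordinals.

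Several termination techniques are known to be undecidable, for instance polynomial interpretations [13]. The highest level we know of in this area is due to Endrullis, Geuvers and Zantema: finiteness of dependency pair problems without minimality flag is $\Pi^1_1$-complete [7]. Our result lies strictly above it. We know of no earlier classification of the polygraphs that admit an interpretation.

The first result adapts the dependency pair argument of Arts and Giesl [2], whose analogy with polygraphic interpretations is noted in [10]. The separation of sizes and costs also underlies tuple interpretations [12]. The combinatorial core of the second result is a variant of known completeness theorems of Becker, Kahane and Louveau [3] and of Grebík and Hrušák [8]. We prove the version we need.

Section 2 recalls polygraphic programs (2.1) and their interpretations (2.2). Section 3 first treats standard interpretations, in theorem 3.1.2. It then introduces a complete combinatorial problem (3.2), encodes it into programs (3.3) and proves both directions of the encoding (3.4 and 3.5). The main results are theorems 3.6.1 and 3.6.2. The classes $\Sigma^1_2$ and $\Delta^1_2$ are lightface, completeness refers to computable many-one reductions, and [14] covers the descriptive set theory we use.

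## 2 Polygraphic programs and their interpretations

### 2.1 Polygraphic programs

A *polygraph* consists of gates, called *2-cells*, and of rules, called *3-cells*. The gates generate acyclic planar circuits, called *2-paths*, which are considered up to deformation. We write $f\otimes g$ for juxtaposition, $f\star g$ for $f$ followed by $g$, and $1$ for a wire. A 3-cell $f\Rrightarrow g$ relates two 2-paths with the same inputs and outputs, and can be applied in any context.

**Definition 2.1.1.** A *system* is a finite, one-sorted, left-linear TRS $\Sigma$ whose operations are divided into *constructors* and *functions*. Each left-hand side is a function applied to terms made of constructors and variables. A *value* is a closed term made of constructors.

The *polygraphic program* $\mathcal Q(\Sigma)$ has as 2-cells the operations of $\Sigma$ and three *structure 2-cells*: the permutation $\tau:2\Rightarrow2$, the duplication $\delta:1\Rightarrow2$ and the erasure $\varepsilon:1\Rightarrow0$. A *structure path* is a 2-path made of structure 2-cells. The program has two kinds of 3-cells.

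- Each rule $l\to r$ gives a *computation 3-cell* $l^\circ\Rrightarrow S\star r^\circ$. Here $t^\circ$ is the syntax tree of $t$, with one input for each occurrence of a variable, and the structure path $S$ sends the variables of $l$ to their occurrences in $r$.
- Each constructor $\gamma$ of arity $n$ gives four *structure 3-cells*:
$$\gamma\star\delta\Rrightarrow\delta_n\star(\gamma\otimes\gamma),\qquad \gamma\star\varepsilon\Rrightarrow\varepsilon^{\otimes n},$$
$$(\gamma\otimes1)\star\tau\Rrightarrow\tau_{n,1}\star(1\otimes\gamma),\qquad(1\otimes\gamma)\star\tau\Rrightarrow\tau_{1,n}\star(\gamma\otimes1).$$
The path $\delta_n$ duplicates $n$ wires, using $n$ gates $\delta$ followed by crossings. For example, $\delta_2=(\delta\otimes\delta)\star(1\otimes\tau\otimes1)$. The paths $\tau_{n,1}$ and $\tau_{1,n}$ cross one wire with $n$ others.

This is the definition of [10, 3.3.1], without the weak orthogonality hypothesis. The path $S$ is the normal one specified in [10, 2.3]. We only need its exact shape in three cases. It consists of wires if the variables are used once each and in order. It is $\delta\otimes1\otimes\dots\otimes1$ if the only change is to double the first variable. It is a juxtaposition of erasures if $r$ is closed. We identify a closed term with its tree.

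The structure 3-cells alone terminate [10, 2.3.1]. The next lemma expresses the familiar link between sharing and innermost evaluation.

**Lemma 2.1.2.** *If $\Sigma$ is innermost terminating, then $\mathcal Q(\Sigma)$ terminates.*

*Proof.* A *run* of a 2-path labels its wires with normal terms, as follows. The inputs carry a fixed variable. Structure 2-cells permute, copy or erase labels, and constructors apply themselves to their labels. A function $f$ with input labels $\vec t$ comes with an innermost reduction from $f(\vec t)$ to its output label. The length of the run is the total length of these reductions. A 2-path has at least one run and, by König's lemma, finitely many.

Assume that $g$ rewrites to $g'$ in one step, and take a run of $g'$. If the step uses a structure 3-cell, we get a run of $g$ of the same length. If it uses a rule $l\to r$, the run contains an innermost normalisation of $r\theta$, with $\theta$ a normal substitution. Prefixing it with the innermost step $l\theta\to r\theta$ gives a longer run of $g$.

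Thus the maximal length of a run never increases, and it decreases at each computation step. We conclude by termination of the structure 3-cells. ∎

### 2.2 Polygraphic interpretations

We use the definition of [10, 2.2.1]. A *heat monoid* is a commutative monoid $M$ with a terminating strict order $>$, not necessarily total, for which addition is strictly monotone. We write $\ge$ for the reflexive closure of $>$.

**Definition 2.2.1.** Let $X$ and $Y$ be non-empty ordered sets and let $M$ be a heat monoid. Assign to each 2-cell $\varphi$ with $m$ inputs and $n$ outputs three monotone maps
$$\varphi_*:X^m\to X^n,\qquad\varphi^*:Y^n\to Y^m,\qquad[\varphi]:X^m\times Y^n\to M,$$
called its *descending current*, *ascending current* and *heat*. These extend to 2-paths. Wires transmit currents and produce no heat. Juxtaposition takes products of currents and sums of heats. Sequential composition composes currents, and
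$$[f\star g](x,y)=[f](x,g^*y)+[g](f_*x,y).$$
The assignment is a *weak interpretation* into $(X,Y,M)$ if $f_*\ge g_*$, $f^*\ge g^*$ and $[f]\ge[g]$ hold pointwise for every 3-cell $f\Rrightarrow g$. It is *strict* on this 3-cell if moreover $[f]>[g]$ holds pointwise. An *interpretation* is a weak interpretation that is strict on every 3-cell.

By monotonicity, the three weak inequalities hold along any reduction, and the heat decreases strictly if the reduction uses a strict 3-cell. So a polygraph with an interpretation terminates [9]. The same is true if it has a *proof by successive removal*. This is a finite sequence of weak interpretations, each one of the 3-cells that remain, in which each step removes at least one strict 3-cell until none is left.

We write $Y=*$ when there are no ascending currents. For an ordinal $\lambda$, we denote by $[\lambda]$ the monoid of finite multisets of ordinals below $\lambda$, with the multiset order. We identify it with the ordinals below $\omega^\lambda$, added by the natural sum $\oplus$. In particular $\mathbb N=[1]$. The lexicographic product of $[\lambda_1],\dots,[\lambda_k]$ is $[\lambda_k+\dots+\lambda_1]$.

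An interpretation is not required to send $\delta$ and $\tau$ to copying and swapping. It does, however, respect values in the following sense.

**Lemma 2.2.2.** *Fix a weak interpretation of $\mathcal Q(\Sigma)$.*

1. *If an input of a structure path receives a current at least $v_*$, with $v$ a value, then every output that is a copy of this input carries a current at least $v_*$.*
2. *Let $l\to r$ be a rule and let $\theta$ assign values to the variables of $r$. If each variable $x$ of $r$ receives a current at least $(\theta x)_*$, then the output current of $l^\circ$ is at least $(r\theta)_*$, whatever the other variables of $l$ receive.*

*Proof.* By induction on $v$, the structure 3-cells reduce $(v\otimes1)\star\tau$ to $1\otimes v$, then $(1\otimes v)\star\tau$ to $v\otimes1$, then $v\star\delta$ to $v\otimes v$, and $v\star\varepsilon$ to the empty path. Hence
$$\tau_*(v_*,x)\ge(x,v_*),\qquad\tau_*(x,v_*)\ge(v_*,x),\qquad\delta_*(v_*)\ge(v_*,v_*).$$
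The first point follows gate by gate, by monotonicity. The second is the first one applied to $S$ in $l^\circ\Rrightarrow S\star r^\circ$. ∎

## 3 Existence of polygraphic interpretations

### 3.1 The case of standard interpretations

**Definition 3.1.1.** An interpretation of $\mathcal Q(\Sigma)$ is *standard* if $Y=*$, $\delta_*(x)=(x,x)$ and $\tau_*(x,x')=(x',x)$.

**Theorem 3.1.2.** *For a system $\Sigma$, the following are equivalent:*

1. *$\Sigma$ terminates;*
2. *$\mathcal Q(\Sigma)$ has a standard interpretation with heats in $\mathbb N$;*
3. *$\mathcal Q(\Sigma)$ has a standard interpretation with a totally ordered heat monoid.*

*Proof.* Assume (1). Let $X$ be the set of terms, with $t\ge t'$ when $t\to^*t'$, and put $\varphi_*(\vec t)=\varphi(\vec t)$ for each operation. Let $|t|$ be the maximal length of a sequence of reductions and passages to proper subterms starting at $t$. It is finite by König's lemma.

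Let $L\ge2$ exceed the number of gates in the target of every 3-cell. Constructors produce no heat. For a function $f$ and for the structure 2-cells, put
$$[f](\vec t)=L^{2|f(\vec t)|},\qquad[\delta](t)=[\varepsilon](t)=L^{2|t|},\qquad[\tau](t,t')=L^{|t|+|t'|}.$$
The source of each 3-cell has heat $L^k$ for some $k$, and each gate of its target has heat $0$ or $L^j$ with $j<k$. This proves (2), which implies (3).

Assume (3). Since the order is total and terminating, heats are non-negative and can be cancelled in inequalities. Give all variables the same fixed current. Then each term $t$ has a current $t_*$, and $t\to t'$ implies $t_*\ge t'_*$. For a terminating term $t$, define by induction on reducts and subterms
$$\pi(t)=\max\Big(\{0\}\cup\Big\{[\gamma](\vec t_*)+\sum_i\pi(t_i)\ :\ t\to^*\gamma(\vec t),\ \gamma\text{ a constructor}\Big\}\Big).$$
Reduction does not increase $\pi$. Cancelling $[\gamma](\vec x)$ in the 3-cell that duplicates $\gamma$ gives $[\delta](\gamma_*\vec x)\ge[\gamma](\vec x)+\sum_i[\delta](x_i)$. By induction, we get
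$$[\delta](t_*)\ge\pi(t).\tag{1}$$

For a term $t=\varphi(\vec t)$ with terminating arguments, put $\mu(t)=[\varphi](\vec t_*)+\sum_i\pi(t_i)$. Steps below the root do not increase $\mu$. We prove, by induction on $\mu(t)$, that $t$ terminates and that $\pi(t)\le\mu(t)$. This is immediate if $\varphi$ is a constructor.

Otherwise, consider the first root step $l\theta\to r\theta$ of a reduction from $t$. For a subterm $u$ of $r$, let $\|u\|$ be the heat of $u^\circ$ on the currents of $\theta$, plus one summand $\pi(\theta x)$ for each occurrence of a variable $x$ in $u$. With sums over the variables of $l$, we have
$$\mu(t)\ \ge\ \mu(l\theta)\ \ge\ [l^\circ](\theta_*)+\sum_x\pi(\theta x)\ >\ [S\star r^\circ](\theta_*)+\sum_x\pi(\theta x)\ \ge\ \|r\|.$$
The second inequality holds because the arguments of $l$ are made of constructors and variables. The last one follows from (1), since a variable with $k$ occurrences goes through at least $k-1$ duplications.

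By induction on $u$, the term $u\theta$ terminates and $\pi(u\theta)\le\|u\|$. Indeed, this is clear for a variable. Otherwise the arguments of $u\theta$ terminate and $\mu(u\theta)\le\|u\|<\mu(t)$, so the outer induction hypothesis applies.

Thus $r\theta$ terminates and $\pi(r\theta)<\mu(t)$. A reduction from $t$ that is infinite, or that reaches a constructor at the root, contains a root step. This proves the claim, and all terms terminate by structural induction. ∎

**Remark 3.1.3.** If $\Sigma$ is weakly orthogonal, termination of $\mathcal Q(\Sigma)$ implies that of $\Sigma$ [10, 3.3.2]. So, for these systems, $\mathcal Q(\Sigma)$ terminates if and only if it has an interpretation, and natural numbers suffice as heats.

### 3.2 Thin transversals

We order binary words by the prefix relation. A *block* is a finite non-empty set of non-empty binary words. A *thin transversal* of a sequence of blocks is a set of non-empty words that meets every block and contains no infinite chain.

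**Lemma 3.2.1.** *Let $A\subseteq\mathbb N$ be $\Sigma^1_2$. There is a primitive recursive family of blocks $B_{e,k}$ such that $e\in A$ if and only if $(B_{e,k})_{k\in\mathbb N}$ has a thin transversal.*

*Proof.* By Kleene's normal form, there is a primitive recursive predicate $R$ such that
$$e\in A\iff\exists\zeta\in2^{\mathbb N}\ \forall\eta\in\mathbb N^{\mathbb N}\ \exists n\ \ R(e,\zeta|n,\eta|n).$$
Fix $e$. We consider two kinds of *vertices*, each labelled by a binary word:

- non-empty sequences $(w_1,\dots,w_k)$ of pairwise incomparable binary words, with label $w_k$;
- pairs $(w,\eta)$ of a non-empty binary word and a sequence of integers of the same length, such that $R(e,w|n,\eta|n)$ fails for all $n\le|w|$, with label $w$.

Vertices of the same kind are ordered by extension, and vertices of different kinds are incomparable. Code each vertex as a sequence of integers that starts with its kind, and then apply $(n_1,\dots,n_k)\mapsto0^{n_1}1\cdots0^{n_k}1$. This identifies the vertices with non-empty binary words, and their order with the prefix order.

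The blocks are the sets obtained by fixing $n\ge1$ and choosing, for each word $w$ of length $n$, one vertex labelled $w$. Such choices exist, because $(w)$ is a vertex. We enumerate the blocks by their codes, using a fixed block for numbers that do not code one.

If $\zeta$ witnesses $e\in A$, let $H$ consist of the vertices whose label is a prefix of $\zeta$. It meets every block. It contains no two distinct comparable vertices of the first kind. An infinite chain of the second kind would give an $\eta$ that contradicts the choice of $\zeta$. So $H$ is a thin transversal.

Conversely, let $H$ be a thin transversal. Call a word *full* if all the vertices it labels are in $H$. There is a full word of each length $n\ge1$, for otherwise some block would avoid $H$. By Ramsey's theorem, the full words contain an infinite antichain or an infinite chain.

An antichain $w_1,w_2,\dots$ would give the infinite chain $(w_1),(w_1,w_2),\dots$ in $H$. Hence some $\zeta$ has infinitely many full prefixes. If $R(e,\zeta|n,\eta|n)$ failed for some $\eta$ and all $n$, the vertices $(\zeta|n,\eta|n)$ with $\zeta|n$ full would form an infinite chain in $H$. So $\zeta$ witnesses $e\in A$. ∎

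### 3.3 A family of terminating programs

Fix a primitive recursive sequence $\mathcal B$ of blocks. We identify binary words with natural numbers: the empty word is $0$, and the children of $n$ are $\mathrm{left}(n)=2n+1$ and $\mathrm{right}(n)=2n+2$. We write ${\downarrow}n$ for the set of extensions of $n$, including $n$.

List the elements of the blocks, one block after the other, as $\mathrm{tgt}(0),\mathrm{tgt}(1),\dots$ Let $\mathrm{src}(z)$ be the parent of $\mathrm{tgt}(z)$. Let $\mathrm{next}$ permute cyclically the positions occupied by each block. Finally, put
$$\mathrm{diff}(n,n',z)=|n-\mathrm{src}(z)|+|n'-\mathrm{src}(z)|.$$

All these functions are primitive recursive. We turn their definitions into *arithmetic rules* over the constructors $0$ and $s$, in the usual way. We write projections as $f(\vec x)\to\mathrm{id}(x_i)$, with $\mathrm{id}(0)\to0$ and $\mathrm{id}(s(x))\to s(x)$, so that no right-hand side is a variable. We add one more arithmetic rule:
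$$J(x,y,z)\to\mathrm{diff}(y,x,x).$$
The arithmetic rules do not overlap, and they terminate by a recursive path order. On numerals $\vec n$, each arithmetic function $f$ evaluates by value to the expected numeral, in a number of steps that we denote by $\mathrm{cost}_f(\vec n)$.

**Definition 3.3.1.** The system $\Sigma_{\mathcal B}$ has the constructors $0$ and $s$, a unary constructor $\langle\cdot\rangle$ and two binary constructors $a$ and $b$. We use the abbreviations $\bullet=N(0)$ and $U(n)=W(C(0),n)$. The rules are the arithmetic ones and the following ones:
$$\begin{array}{ll}
\text{(R1)}&N(s(x))\to N(0)\\
\text{(R2)}&C(x)\to a(x,\bullet),\qquad C(x)\to b(x,\bullet)\\
\text{(R3)}&W(c,n)\to V(c,c,n),\qquad W(c,n)\to\langle n\rangle\\
\text{(R4)}&V(a(x,w),b(x',w'),n)\to U(f(n))\qquad\text{for }f\in\{\mathrm{left},\mathrm{right}\}\\
\text{(R5)}&T(\langle n\rangle,\langle n'\rangle,z)\to\langle\mathrm{diff}(n,n',z)\rangle\\
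\text{(R6)}&G(c,t,z)\to F(c,c,t,z)\\
\text{(R7)}&K(x_1,\dots,x_\ell)\to0\\
\text{(R8)}&F(a(x,w),b(x',w'),\langle0\rangle,z)\to K(r_1,\dots,r_\ell).
\end{array}$$
In (R8), the first two arguments of $K$ are
$$r_1=G\big(C(U(\mathrm{src}(\mathrm{next}(z)))),\ T(x,x',z),\ \mathrm{next}(z)\big),$$
$$r_2=G\big(b(U(\mathrm{tgt}(z)),\bullet),\ \langle0\rangle,\ 0\big).$$
The closed terms $r_3,\dots,r_\ell$ are:

- the left-hand sides of all the rules other than (R8), with $0$ in place of each variable;
- the terms $J(v,v,v)$ for $v\in\{0,\ s(0),\ \langle0\rangle,\ a(0,0),\ b(0,0)\}$.

The system is computable from a primitive recursive definition of $\mathcal B$. Rules (R2) to (R4) force the current of $U(n)$ to be non-increasing along the binary tree. Rule (R8) forces a related heat to drop at some word of each block. The terms $r_3,\dots,r_\ell$ ensure that this happens as soon as any 3-cell is strict. The stuck term $\bullet$ carries a current that duplications can split.

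**Lemma 3.3.2.** *The program $\mathcal Q(\Sigma_{\mathcal B})$ terminates.*

*Proof.* By lemma 2.1.2, it suffices to prove that each function applied to normal terms is innermost terminating. This is clear for the arithmetic functions, and then for $N$, $C$, $T$ and $K$. It holds for $W$ and $G$, because $V(c,c,n)$ and $F(c,c,t,z)$ are normal when their arguments are: the root of $c$ cannot be both $a$ and $b$. It then holds for $V$, and finally for $F$, since their right-hand sides only contain functions already treated. ∎

### 3.4 From transversals to interpretations

The idea of splitting currents at a duplication comes from [10, 3.1.3 and 3.3.4], where a number is halved. Here we split a set of two marks. The constructor $a$ produces heat only with the first mark, and $b$ only with the second. Copying either of them therefore creates no heat, although a pair $(a,b)$ can carry twice the heat of each.

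**Proposition 3.4.1.** *If $\mathcal B$ has a thin transversal, then $\mathcal Q(\Sigma_{\mathcal B})$ has an interpretation into some $(X,*,[\lambda])$, with $\lambda$ countable.*

*Proof.* **Currents.** A current is a tuple $x=(\nu x,\sigma x,dx,mx)$, with $\nu x,dx\in\mathbb N$, $\sigma x\subseteq\mathbb N$ and a set of *marks* $mx\subseteq\{1,2\}$. We put $x\ge x'$ when $\nu x=\nu x'$, $\sigma x\supseteq\sigma x'$, $dx\ge dx'$ and $mx=mx'$.

The map $\tau_*$ swaps its arguments. The $i$-th output of $\delta_*(x)$ is $x$ with $mx$ replaced by $mx\cap\{i\}$. The operations act as follows, an empty maximum being $0$.

| operation | $\nu$ | $\sigma$ | $d$ | $m$ |
|---|---|---|---|---|
| $f(\vec x)$, for $0$, $s$ and arithmetic $f$ | $f(\nu\vec x)$ | $\emptyset$ | $\max_i dx_i$ | $\emptyset$ |
| $\langle x\rangle$ | $0$ | $\{\nu x\}$ | $dx+1$ | $\emptyset$ |
| $a(x,w)$ | $0$ | $\{0\}$ | $\max(dx,dw)+1$ | $mw$ |
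| $b(x,w)$ | $0$ | $\emptyset$ | $\max(dx,dw)+1$ | $mw$ |
| $N(x)$ | $0$ | $\emptyset$ | $0$ | $\{1,2\}$ |
| $C(x)$ | $0$ | $\{0\}$ | $dx+1$ | $\{1,2\}$ |
| $W(c,n)$, $V(c,c',n)$ | $0$ | ${\downarrow}\nu n$ | $dn+1$ | $\emptyset$ |
| $T(x,x',z)$ | $0$ | $\mathrm{diff}(\sigma x\times\sigma x'\times\{\nu z\})$ | $\max(dx,dx',dz)+1$ | $\emptyset$ |
| $F$, $G$, $K$ | $0$ | $\emptyset$ | $0$ | $\emptyset$ |

These maps are monotone. The first three coordinates ignore the marks, and $\delta_*$ copies them. Both sides of each structure 3-cell have equal currents, since every constructor commutes with the restriction of marks.

For each rule, the table shows that $\nu$ and $m$ are preserved and that $\sigma$ and $d$ do not increase. For the arithmetic rules, this uses the fact that no right-hand side is a variable. For (R3) and (R4), it uses the fact that ${\downarrow}n$ contains $n$ and all the extensions of its children.

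Call a pair of currents $(c,c')$ *well marked* if $1\in mc$ and $2\in mc'$. The pair $\delta_*(c)$ is well marked whenever $c$ is an output current of $C$.

We now define five monotone heats, to be compared lexicographically. Each one is strict on some 3-cells and weakly decreasing on all the 3-cells not yet treated. Gates that are not mentioned produce no heat.

**First heat.** Let $H$ be a thin transversal. Since $H$ has no infinite chain, we can define countable ordinals by
$$\rho(n)=\sup\{\rho(p)+\omega\ :\ p\in H,\ p\text{ a proper extension of }n\}.$$
Each $\rho(n)$ is zero or a limit. If $p$ is a child of $n$, then $\rho(p)\le\rho(n)$, and the inequality is strict when $p\in H$. Put $\Theta=\rho(0)\oplus\rho(0)$. For a current $x$, put $\bar\rho(x)=\sup\{\rho(n):n\in\sigma x\}$, which is at most $\rho(0)$.

Let $z_1,\dots,z_k$ be a cycle of $\mathrm{next}$, listed in order. Put $p_j=\rho(\mathrm{src}\,z_j)$ and $q_j=\rho(\mathrm{tgt}\,z_j)$, and define
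$$\Phi(z_j)=(\Theta+1)\oplus\bigoplus_{i\ne j}p_i\oplus\bigoplus_{i<j}p_i\oplus\bigoplus_{i\ge j}q_i\oplus(k-j).$$
Then, for every $z$, we have $\Phi(z)>\Theta$ and
$$\Phi(z)\oplus\rho(\mathrm{src}\,z)\oplus\rho(\mathrm{src}\,z)\ >\ \Phi(\mathrm{next}\,z)\oplus\rho(\mathrm{src}(\mathrm{next}\,z))\oplus\rho(\mathrm{tgt}\,z).\tag{2}$$
Indeed, for $z=z_j$ with $j<k$, the left side is the right side plus $1$. For $z=z_k$, cancelling common summands reduces (2) to $\bigoplus_ip_i>\bigoplus_iq_i\oplus(k-1)$. This holds because $H$ meets the block, so that $\bigoplus_i p_i$ is a limit ordinal greater than $\bigoplus_iq_i$.

The first heat is defined as follows.

- $[a](x,w)=\bar\rho(x)$ if $1\in mw$, and $0$ otherwise.
- $[b](x,w)=\bar\rho(x)$ if $2\in mw$, and $0$ otherwise.
- $[C](x)=\bar\rho(x)$.
- $[F](c,c',t,z)=0$ if $0\notin\sigma c\cap\sigma t$. Otherwise it is $\Phi(\nu z)$ if $(c,c')$ is well marked, and $\Phi(\nu z)\oplus\Theta$ if it is not.
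- $[G](c,t,z)=[F](\delta_*c,t,z)$.

When $a$ or $b$ is duplicated, one copy keeps its heat and the other has none. So no structure 3-cell increases the heat. Rules (R2) and (R6) preserve it. The targets of all the other rules, except (R8), have no heat, because $\bar\rho(0_*)=0$.

Consider (R8), and write $z$ for $\nu z$. The source has heat at least $\Phi(z)\oplus\bar\rho(x)\oplus\bar\rho(x')$: if a mark is missing, the summand $\Theta$ makes up for it. In the target:

- the terms $r_3,\dots,r_\ell$ have no heat;
- the term $r_2$ has heat $\rho(\mathrm{tgt}\,z)$, which comes from $b$, since $\sigma$ is empty on the first input of its gate $G$;
- the term $r_1$ has heat $\rho(\mathrm{src}(\mathrm{next}\,z))$, to which $\Phi(\mathrm{next}\,z)$ is added exactly when $\mathrm{src}\,z\in\sigma x\cap\sigma x'$.

If $\mathrm{src}\,z\in\sigma x\cap\sigma x'$, then $\bar\rho(x)$ and $\bar\rho(x')$ are at least $\rho(\mathrm{src}\,z)$, and (2) gives a strict decrease. Otherwise the target has heat at most $\Theta<\Phi(z)$. So the first heat is strict on (R8).

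**Second heat.** Define $[a]$, $[b]$ and $[C]$ as above, with $1$ in place of $\bar\rho(x)$. Let $[V](c,c',n)$ be $0$ if $(c,c')$ is well marked and $2$ otherwise, and put $[W](c,n)=[V](\delta_*c,n)$. The source of (R4) has heat at least $2$ and its target has heat $1$. The structure 3-cells and (R2) behave as before. The first rule of (R3) preserves the heat, and the other remaining rules have targets without heat.

**Third heat.** Give heat $1$ to $C$, $W$, $T$, $G$ and $K$. This is strict on (R2), (R3), (R5), (R6) and (R7). It vanishes on both sides of the remaining 3-cells.

**Fourth heat.** Put $[N](x)=\nu x$, and $[f](\vec x)=\mathrm{cost}_f(\nu\vec x)$ for each arithmetic function $f$. This is strict on (R1) and on the arithmetic rules. It vanishes on the structure 3-cells.

**Fifth heat.** Put $|x|=\omega\cdot dx+\nu x$. This ordinal ignores the marks, and it is greater on the output of a constructor than on each of its inputs. Put
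$$[\delta](x)=[\varepsilon](x)=\omega^{|x|\oplus|x|},\qquad[\tau](x,x')=\omega^{|x|\oplus|x'|}.$$
The source of a structure 3-cell has as heat a power of $\omega$, and its target a finite natural sum of smaller powers. So this heat is strict on the structure 3-cells.

Each of the five heats is bounded by a countable ordinal. Their lexicographic product is the required interpretation. ∎

### 3.5 From interpretations to transversals

**Proposition 3.5.1.** *If a weak interpretation of $\mathcal Q(\Sigma_{\mathcal B})$ into some $(X,Y,M)$ is strict on at least one 3-cell, then $\mathcal B$ has a thin transversal.*

*Proof.* The monoid $M$ need not be cancellative, and heats need not be comparable with $0$. We therefore write $h\succeq h'$ if $h\ge h'+j$ for some $j\in M$, and $h\succ h'$ if $h>h'+j$ for some $j\in M$. Such inequalities can be composed and added, and the result is strict if one of them is. The heat of a circuit is $\succeq$ the heat produced in it by any subset of its gates. The relation $\succ$ is irreflexive, since $h>h+j$ would give $h>h+j>h+2j>\cdots$.

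We identify numbers with numerals. By lemma 2.2.2 and induction on the evaluation, the current of a closed arithmetic term is at least the current of its value.

**Step 1: a non-increasing family of currents.** Put $D=C\star\delta$ and $E=(1\otimes\bullet)\star\delta_2$. Write $E_*(x)=(E_1x,E_2x)\in X^2\times X^2$. By (R2) and one structure 3-cell, $D$ reduces both to $E\star(a\otimes a)$ and to $E\star(b\otimes b)$. We read the first output on the first reduction and the second output on the second one. Since $X^2$ has the product order, this gives
$$D_*(x)\ \ge\ (a_*E_1x,\ b_*E_2x).\tag{3}$$

Put $x_n=U(n)_*$. The second rule of (R3) and lemma 2.2.2 give $x_n\ge\langle n\rangle_*$. For a child $p$ of $n$, we use the first rule of (R3), then (3), then (R4) with lemma 2.2.2:
$$x_n\ \ge\ V_*(D_*(0_*),n_*)\ \ge\ V_*(a_*E_1(0_*),\ b_*E_2(0_*),\ n_*)\ \ge\ x_p.$$

**Step 2: an inequality between heats.** Let $y_0\in Y$ be the ascending current emitted by $\varepsilon$, and put $F^*(y_0)=(y_1,y_2,y_3,y_4)$. Define
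$$\alpha(n)=[a](E_1x_n,y_1),\qquad\beta(n)=[b](E_2x_n,y_2),\qquad\kappa=[\langle0\rangle](y_3),$$
$$\chi(z)=[F](a_*E_1x_{\mathrm{src}\,z},\ b_*E_2x_{\mathrm{src}\,z},\ \langle0\rangle_*,\ z_*,\ y_0).$$
By step 1, $\beta(n)\ge\beta(p)$ whenever $p$ extends $n$.

Fix $z$ and put $u=\mathrm{src}\,z$, $v=\mathrm{tgt}\,z$, $z'=\mathrm{next}\,z$ and $u'=\mathrm{src}\,z'$. Evaluate (R8) on the descending currents $(E_1x_u,E_2x_u,z_*)$ and the ascending current $y_0$. Its source has heat
$$\chi(z)+\alpha(u)+\beta(u)+\kappa.$$

We have $x_u\ge\langle u\rangle_*$. By lemma 2.2.2 applied to $\delta_2$, the variables $x$ and $x'$ of (R8) receive currents at least $\langle u\rangle_*$. By the same lemma, so do their occurrences in the target, and the occurrences of the variable $z$ receive at least $z_*$. Moreover, (R7) gives $K^*(y_0)\ge(y_0,\dots,y_0)$.

Let $h_i$ be the heat of $r_i^\circ$ on the descending currents $\langle u\rangle_*$ and $z_*$ and the ascending current $y_0$. By monotonicity, the target of (R8) has heat $\succeq h_1+\dots+h_\ell$. We bound these summands from below.

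In $r_1$, the outer gate $C$ receives at least $x_{u'}$. The second input of $G$ receives at least $\langle0\rangle_*$, by (R5) and $\mathrm{diff}(u,u,z)=0$. Its third input receives at least $z'_*$. Keeping only these two gates and applying (R6), we get
$$h_1\ \succeq\ [D](x_{u'},y_1,y_2)+[F](D_*x_{u'},\langle0\rangle_*,z'_*,y_0)\ \succeq\ \alpha(u')+\chi(z').$$
The last inequality uses the reduction of $D$ to $E\star(a\otimes a)$ for the first summand, and (3) for the second.

In $r_2$, the subterm $U(\mathrm{tgt}(z))$ emits at least $x_v$. By (R6) and one structure 3-cell, the rest of the circuit reduces to
$$\big((E\star(b\otimes b))\otimes\langle0\rangle\otimes0\big)\star F.$$
Keeping the second gate $b$ and the value $\langle0\rangle$, we get $h_2\succeq\beta(v)+\kappa$.

Finally, every 3-cell other than (R8) is used in some reduction of one of $r_3,\dots,r_\ell$. This is clear for computation 3-cells. For the structure 3-cells of a constructor $\gamma$, reduce the term $J(t,t,t)$ of the list in which $t$ has root $\gamma$. The structure path of the rule for $J$ necessarily contains $\tau$, $\delta$ and $\varepsilon$. Pushing the values through the gates that precede a chosen one leaves that gate with $t$ on each of its inputs.

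So either (R8) is strict, or $h_i\succ0$ for some $i\ge3$. In both cases,
$$\chi(z)+\alpha(u)+\beta(u)+\kappa\ \succ\ \chi(z')+\alpha(u')+\beta(v)+\kappa.\tag{4}$$

**Step 3: the transversal.** Add the inequalities (4) over a cycle of $\mathrm{next}$. The summands in $\chi$, $\alpha$ and $\kappa$ have the same total $h$ on both sides, so
$$h+\sum_z\beta(\mathrm{src}\,z)\ \succ\ h+\sum_z\beta(\mathrm{tgt}\,z).$$
By irreflexivity, $\beta(\mathrm{src}\,z)\ne\beta(\mathrm{tgt}\,z)$ for some $z$ of the cycle. Therefore the set
$$H=\{p\ne0\ :\ \beta(\text{parent of }p)>\beta(p)\}$$
meets every block. An infinite chain in $H$ would give an infinite strictly decreasing sequence in $M$. So $H$ is a thin transversal. ∎

**Example 3.5.2.** Take as blocks the singletons of the words $0,00,000,\dots$ Every transversal contains an infinite chain. The resulting finite program terminates, but no weak interpretation of it is strict on any of its 3-cells.

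### 3.6 The general case

**Theorem 3.6.1.** *Let $A\subseteq\mathbb N$ be $\Sigma^1_2$. There is a computable map from numbers $e$ to systems $\Sigma_e$ such that $\mathcal Q(\Sigma_e)$ always terminates and:*

- *if $e\in A$, then $\mathcal Q(\Sigma_e)$ has an interpretation into some $(X,*,[\lambda])$;*
- *if $e\notin A$, then no weak interpretation of $\mathcal Q(\Sigma_e)$, into any $(X,Y,M)$, is strict on any of its 3-cells.*

*Consequently, each of the following properties of finite polygraphs is $\Sigma^1_2$-complete, and remains so on terminating polygraphic programs:*

1. *having an interpretation;*
2. *having an interpretation into some $(X,*,[\lambda])$;*
3. *having a proof by successive removal.*

*Proof.* Let $\Sigma_e$ be the system of definition 3.3.1 for the blocks $(B_{e,k})_k$ of lemma 3.2.1. The first assertion follows from lemma 3.3.2 and propositions 3.4.1 and 3.5.1. It shows that the three properties are $\Sigma^1_2$-hard.

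For the upper bound, take a weak interpretation of a finite polygraph. Close one element of $X$ and one element of $Y$ under the components of the current maps, and take the submonoid generated by the resulting heats. This gives a countable weak interpretation, which is strict wherever the original one was. If $M=[\lambda]$, only countably many ordinals occur in these multisets, so $\lambda$ can be replaced by their order type.

A countable weak interpretation is coded by a real. All the requirements on the code are arithmetical, except well-foundedness, which is $\Pi^1_1$. So the three properties are $\Sigma^1_2$. Termination of a finite polygraph is arithmetical, so requiring it does not change this bound. ∎

The *height* of a heat monoid is the least ordinal into which it has a strictly increasing map. For a polygraph $\mathcal P$ that has an interpretation, let $\mathrm{ht}(\mathcal P)$ be the least height of the heat monoid of such an interpretation. Let $\delta^1_2$ be the supremum of the order types of the $\Delta^1_2$ well-orders of $\mathbb N$.

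**Theorem 3.6.2.** *Every finite polygraph $\mathcal P$ that has an interpretation satisfies $\mathrm{ht}(\mathcal P)<\delta^1_2$. For every $\xi<\delta^1_2$, there is a system $\Sigma$ such that $\mathcal Q(\Sigma)$ has an interpretation and $\mathrm{ht}(\mathcal Q(\Sigma))>\xi$. In particular, some finite polygraphic program has an interpretation, but none whose heat monoid has a hyperarithmetical order.*

*Proof.* The codes of countable interpretations of $\mathcal P$ form a non-empty $\Pi^1_1$ set. By the Novikov–Kondo–Addison basis theorem, every such set has a $\Delta^1_2$ element [14]. For this element, consider the Kleene–Brouwer order on the finite decreasing sequences of heats. It is a $\Delta^1_2$ well-order, and its type is at least the height of the monoid. This proves the upper bound.

Now let $A$ be $\Sigma^1_2$-complete, and let $w$ be a $\Delta^1_2$ well-order of type at least $\xi$. Assume that $\mathrm{ht}(\mathcal Q(\Sigma_e))\le\xi$ for every $e\in A$. Then $e\in A$ holds if and only if there exist a countable structure satisfying the arithmetical requirements of an interpretation of $\mathcal Q(\Sigma_e)$, and a strictly increasing map from its monoid to $w$. This condition is $\Sigma^1_1$ in $w$. A set that is $\Sigma^1_1$ in a $\Delta^1_2$ real is $\Delta^1_2$, which contradicts the completeness of $A$.

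For the last assertion, take $\xi=\omega_1^{\mathrm{CK}}$, which is less than $\delta^1_2$. By Spector's theorem, every hyperarithmetical well-founded relation has height less than $\omega_1^{\mathrm{CK}}$ [14]. ∎

**Remark 3.6.3.** The construction only depends on a formula defining $A$, so it applies to any $\Sigma^1_2$ sentence. For instance, one can write down a finite terminating program that has an interpretation if and only if ZFC has a transitive model. Theorem 3.6.1 also shows that no computable transformation reduces the existence of an interpretation to termination of a finite TRS, or to finiteness of a dependency pair problem, since both are $\Pi^1_1$ properties.

## 4 Conclusion

On polygraphic programs, standard interpretations with totally ordered heats certify exactly the termination of the original TRS. Letting duplications split their currents is enough to make the existence of an interpretation $\Sigma^1_2$-complete, and ascending currents do not raise this level. The method still misses some terminating programs, even with successive removal of rules.

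Our positive construction uses transfinite heats. We have not determined the complexity of the problem for unrestricted currents and heats in $\mathbb N$, nor for the group-valued derivations of [11]. The negative argument uses the fact that a non-increasing sequence of heats is eventually constant. It does not cover a variant in which monotonicity would refer to a separate quasi-order, as with reduction pairs.

Finally, the incompleteness enters at inequality (3). Currents on two wires are compared separately, so they forget that both outputs of a duplication come from the same choice. It would be useful to find a notion of interpretation that keeps such correlations and can still be checked rule by rule.
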